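# NONPARAMETRIC STOCHASTIC VOLATILITY BY REGENERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandi and Renò (2008) estimate the infinitesimal moments of a recurrent jump-diffusion variance process by kernel regression on preliminary spot variance estimates. We give a short, self-contained proof of their main limit theorem: consistency and asymptotic normality for moments of every order, with their rate conditions, bias, and variance, under positive or null recurrence. The path is cut into i.i.d. cycles at its returns to the estimation point, and an elementary lemma handles the random number of cycles. Regular variation is not needed. Two hypotheses differ from the printed ones. The first-stage assumption is stated as a mean-square bound on the scale on which increments are taken. We also add a condition on the kernel's tails, which is vacuous for compactly supported kernels, and show by example that the theorem is false without some such condition.

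*Keywords:* Stochastic volatility, jumps in volatility, spot variance, kernel methods, null recurrence, regeneration.

## 1 Introduction

The dynamics of variance matter for pricing and hedging, but they are hard to estimate because variance is both latent and persistent. Bandi and Renò (2008), henceforth BR, deal with latency by estimating spot variance from intra-period prices. They deal with persistence by assuming recurrence in place of stationarity. (A revised version appeared as Bandi and Renò, 2018. Our comparisons are with the June 2008 draft.)

Let $X_t=\sigma_t^2$ denote spot variance and let $Y_t=f(X_t)$ solve

$$dY_t=m(X_t)\,dt+\Lambda(X_t)\,dW_t+dJ_t, \tag{1}$$

where $W$ is a Brownian motion and $J$ is a jump process with finite, state-dependent intensity. The central result of BR, their Theorem 4, is a limit theory for Nadaraya-Watson estimates of the infinitesimal moments of $Y$. Their estimates of the variance drift, diffusion, and jump characteristics are all functions of these moments.

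BR obtain the theorem by perturbing a result for observed states, which they quote from Bandi and Nguyen (2003). The perturbation is written out for continuous paths and uses the Brownian modulus of continuity, which paths with jumps do not obey. Here we prove the whole statement directly.

The proof has three steps. First, a nondegenerate Brownian component makes $X$ hit the estimation point exactly, so the path splits into i.i.d. cycles. The law of large numbers for kernel averages, and the bias, then follow from the first two moments of one cycle. Second, the Cauchy-Schwarz inequality removes the measurement error and Itô's formula removes the discretization error. Third, the number of cycles is essentially determined by a few long cycles, which contribute almost nothing to the estimation error. After conditioning on their lengths, Lyapunov's central limit theorem for i.i.d. variables applies. We need no splitting construction, spatial expansion of local time, Skorohod embedding, or martingale or functional central limit theorem. Positive and null recurrence are covered by one argument.

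Our rate conditions and conclusions are those of BR. Their statement does require a repair, because it allows heavy-tailed kernels for which remote observations dominate the estimator (Remark 4). We exclude this by a tail condition that holds automatically under compact support. We also give a precise form to their first-stage assumption, one implied by the uniform bound used in their proof (Remark 1).

The closest earlier work is as follows. Kernel estimation with an observed recurrent state is treated by Bandi and Phillips (2003), Bandi and Nguyen (2003), and Park and Wang (2021). Kanaya and Kristensen (2016) study two-step estimation with filtered volatility. Regeneration is an established tool for null recurrent processes: see Karlsen and Tjøstheim (2001), Höpfner and Löcherbach (2003), and, for a related analysis of jump kernels, Ueltzhöfer (2013). The distributional results in these three works assume regular variation. Without it, Loukianova and Loukianov (2008) obtain rates of convergence for the drift of a diffusion. The idea of separating long from short excursions and substituting independent copies comes from Csáki et al. (1992) and Csáki and Földes (2000); see also Thomine (2014). Our Lemma A.3 combines a simple version of that idea with the argument of Anscombe (1952), and allows an arbitrary law for the cycle length.

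Sections 2 and 3 give the estimators and assumptions, Section 4 states the theorem, and the Appendix proves it.

## 2 The moment estimators

The function $f$ is continuously differentiable with $f'>0$ on an open interval $I$ containing the state space. BR's two models are $f(u)=u$ on $I=\mathbb R$ and $f(u)=\log u$ on $I=(0,\infty)$. Put $g=1+|f|$.

Let $\nu(X_{t-},dz)\,dt$ be the compensator of the jump measure of $J$, and let $\lambda(u)=\nu(u,\mathbb R)$. The infinitesimal moments, indexed by superscripts, are

$$\theta^1=m+\int z\,\nu(\cdot,dz),\qquad \theta^2=\Lambda^2+\int z^2\nu(\cdot,dz),\qquad \theta^j=\int z^j\nu(\cdot,dz)\quad(j\ge3).$$

Let $\Delta=T/n$. A subscript $i$ refers to time $i\Delta$. From $k$ prices in $[i\Delta,i\Delta+\phi]$ one computes an estimate $\widetilde X_i$ of the average variance $\overline X_i=\phi^{-1}\int_{i\Delta}^{i\Delta+\phi}X_t\,dt$. Fix an interior point $x$ of the state space and an order $j\ge1$. For a bandwidth $h$, write $\kappa(u)=\mathbf K((u-x)/h)$ and

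$$Q=\sum_{i=1}^{n-1}\kappa(\widetilde X_i)\big[f(\widetilde X_{i+1})-f(\widetilde X_i)\big]^j,\qquad D=\Delta\sum_{i=1}^n\kappa(\widetilde X_i).$$

The moment estimator and the local time estimator are

$$\widehat\theta^j(x)=Q/D,\qquad \widehat L(T,x)=D/h .$$

All limits are taken along a sequence with $n,T,k\to\infty$ and $\Delta,h,\phi\to0$.

**Assumption 1.** *The kernel $\mathbf K$ is a symmetric, bounded, $C^1$ probability density with a bounded and integrable derivative. The constants $\mathbf K_1=\int z^2\mathbf K(z)dz$ and $\mathbf K_2=\int\mathbf K^2(z)dz$ are finite.*

**Assumption 2.** *With probability tending to one, all the $\widetilde X_i$ lie in $I$. Moreover,*

$$\sum_{i=1}^n\left(\frac{f(\widetilde X_i)-f(\overline X_i)}{g(X_i)}\right)^2=O_p\left(\frac{n}{k^{2\alpha}\phi^{2\beta}}\right)$$

*for some $\alpha\in(0,\frac12]$ and $\beta\in[0,1]$.*

Prices enter only through Assumption 2. The first-stage errors may depend arbitrarily on one another and on the variance path.

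**Remark 1 (The first stage.)** BR specify the conditional mean and variance of $\widetilde X_i-\overline X_i$ up to asymptotic equivalence. Their proof treats these errors as $O_p(k^{-\alpha}\phi^{-\beta})$ uniformly in $i$ and carries this order through $f$. Such a bound implies Assumption 2.

One can also start from their moment conditions, read as the bound

$$\mathbf E\big[(\widetilde X_i-\overline X_i)^2\mid X\big]\le Ck^{-2\alpha}\phi^{-2\beta}\big(a\overline X_i^{2\eta}+b\big),$$

where $0\le\eta\le1$, as in all their examples. For $f(u)=u$, Assumption 2 then follows from Markov's inequality and (A.2) below.

For $f=\log$, it follows provided

$$\sum_i\overline X_i^{-2}\big(a\overline X_i^{2\eta}+b\big)=O_p(n).$$

Indeed, the sum of squared relative errors then has the required order. This order is $o(1)$ under (2) below, so the bound passes to logarithms. The proviso is automatic when $b=0$ and $\eta=1$, as for realized variance. It also holds when $X$ is stationary with $\mathbf EX_0^{-2}<\infty$. Some proviso is needed, since an additive error can leave $\log\widetilde X_i$ undefined.

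## 3 Recurrence

**Assumption 3.** *The process $X$ is a time-homogeneous strong Markov process, càdlàg in $I$, that satisfies (1). For every $p\ge1$, $|\theta^p|\le C_pg^p$. Near $x$, the functions $m$ and $\lambda$ are bounded, $\Lambda^2$ is bounded away from zero, and each $\theta^p$ is $C^2$.*

For $p\le2$ the growth bound is BR's linear growth condition. In their models the jump size has a fixed law with all moments, so the bound for $p>2$ follows from that for $p=2$.

The chronological local time is

$$\overline L(T,x)=\lim_{a\downarrow0}\frac1{2a}\int_0^T\mathbf 1\{|X_t-x|<a\}\,dt.$$

We write $A\asymp v$ when both $A/v$ and $v/A$ are $O_p(1)$.

**Assumption 4.** *The process $X$ is Harris recurrent: it has a $\sigma$-finite invariant measure $s$ and, from every starting point, almost surely spends infinite time in each set of positive $s$-measure. Near $x$, the measure $s$ has a positive $C^1$ density $s(u)$. Finally, $\overline L(T,x)\asymp v$ for a deterministic $v=v(T)$.*

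The density appears, with its derivative, in BR's bias formula. The last condition is their $\overline L\propto v(T)$. We write $s[\varphi]=\int\varphi\,ds$.

It remains to control observations far from $x$. For $r\in(0,1)$, define the local envelope

$$w_r(u)=\sup\left\{\kappa(u')+\frac{h|\kappa'(u')|}{f'(u')}\;:\;h\le r,\ |f(u')-f(u)|\le rg(u)\right\}.$$

**Assumption 5.** *(i) For some $r\in(0,1)$, $w_r$ is locally bounded and $s[(w_r+w_r^2)g^{2j+2}]<\infty$. (ii) For every neighborhood $U$ of $x$, $s[\kappa g^{2j}\mathbf 1_{U^c}]=o(h^3)$.*

**Remark 2 (The tail condition.)** Assumption 5 holds in each of the following cases.

- *The kernel has compact support.* For small $r$, the function $w_r$ is bounded and vanishes outside a small neighborhood of $x$. The integral in (ii) is eventually zero.
- *The kernel is Gaussian, $f$ is the identity or the logarithm, and $s[g^{2j+2}\mathbf 1_{[0,u]}]$ is finite and grows at most polynomially in $u$.* Here $w_r$ is bounded and decays faster than any power of $u$, and the integral in (ii) is $O(e^{-c/h^2})$.
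- *The kernel is any kernel in Assumption 1, $f$ is the identity, $s[g^{2j+2}]<\infty$, and $s$ has a density with $g(u)^{2j-2}s(u)$ bounded.* Here $w_r$ is bounded, and the integral in (ii) is at most $Ch^3\int_{|z|>c/h}z^2\mathbf K(z)dz$.

## 4 Jumps in volatility: the limit theorem

Write

$$\epsilon=\frac1{k^\alpha\phi^\beta}+\left(\phi\log\frac1\phi\right)^{1/2}.$$

**Theorem 1 (Consistency and weak convergence.)** *Let $j\ge1$ and let Assumptions 1–5 hold.*

*(a) If*

$$hv\to\infty,\qquad \frac vh\left(\Delta\log\frac1\Delta\right)^{1/2}\to0,\qquad \frac{T\epsilon}{\Delta hv}\to0, \tag{2}$$

*then $\widehat\theta^j(x)\xrightarrow{p}\theta^j(x)$.*

*(b) If, in addition,*

$$h^5v=O(1),\qquad \frac{T\epsilon}{\Delta\sqrt{hv}}\to0, \tag{3}$$

*then*

$$\sqrt{h\widehat L(T,x)}\,\Big\{\widehat\theta^j(x)-\theta^j(x)-\Gamma\Big\}\Rightarrow\mathbf N\big(0,\mathbf K_2\theta^{2j}(x)\big),$$

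*where*

$$\Gamma=h^2\mathbf K_1\left[(\theta^j)'(x)\frac{s'(x)}{s(x)}+\frac12(\theta^j)''(x)\right].$$

**Proof.** *See the Appendix.*

**Remark 3 (The rate conditions.)** Conditions (2) and (3) are those of BR's Theorem 4, except that $h^5v$ need not converge. The proof does not use the logarithmic factors, and $v$ need not be regularly varying. For part (a), the order $o(h)$ suffices in Assumption 5(ii). The case $\nu=0$, $j=1$ gives the conclusion of BR's Theorem 2.

**Remark 4 (Assumption 5 cannot be dropped.)** Take the log-variance model with $Y=W+J$, where $J$ has unit intensity and standard normal jumps. Then $\theta^1=0$, $\theta^2=2$, $s(du)=du/u$, and $v=\sqrt T$ (Darling and Kac, 1957). Let

$$j=1,\qquad x=1,\qquad \mathbf K(z)=\tfrac2\pi(1+z^2)^{-2},\qquad h=T^{-1/10},\qquad \widetilde X_i=\overline X_i .$$

Choose $n$, then $1/\phi$, then $k$ so large that (2) and (3) hold and that replacing $\overline X_i$ by $X_i$ changes the statistic in (b) by $o_p(1)$. Assumptions 1–4 hold and $\Gamma=0$, so the statistic is

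$$\frac{\sum_i\kappa(X_i)(Y_{i+1}-Y_i)}{\big(\Delta\sum_i\kappa(X_i)\big)^{1/2}}+o_p(1).$$

The density of $Y_t$ is at most $t^{-1/2}$, and $\kappa(u)^2\le Ch^8$ for $|u-1|>\frac12$. The numerator is therefore centered with variance $O(h\sqrt T+h^8T)=O(T^{2/5})$.

On the other hand, $\kappa(X_i)\ge ch^4$ whenever $Y_i\le0$, and the fraction of such $i$ converges to the arcsine law. Hence $\Delta\sum_i\kappa(X_i)$ is at least of order $h^4T=T^{3/5}$ in probability. The statistic is thus $O_p(T^{-1/10})+o_p(1)$, and it does not converge to $\mathbf N(0,2\mathbf K_2)$.

## 5 Conclusions

Once the first-stage errors are controlled in mean square and remote observations are negligible, the limit theory for BR's moment estimators reduces to one for i.i.d. cycles. The first two moments of a cycle give the bias and the variance, and a fourth moment gives normality. No condition is placed on the law of the cycle length, which is why stationary and null recurrent variance processes can be treated together.

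## A Appendix

Throughout, Assumptions 1–5 and (2) are in force, and $C$ denotes constants that do not depend on $n$. Besides elementary probability and Itô calculus, we use three standard facts.

- *The ratio ergodic theorem* (Azéma et al., 1967). For bounded, $s$-integrable $\varphi,\psi\ge0$ with $s[\psi]>0$, we have $\int_0^t\varphi(X)\big/\int_0^t\psi(X)\to s[\varphi]/s[\psi]$ almost surely.
- *Lenglart's inequality* (Jacod and Shiryaev, 2003, Lemma I.3.30), in the following form. A sum of nonnegative adapted terms is $O_p(a_n)$ if the sum of their one-step conditional means is $O_p(a_n)$. A locally square-integrable martingale starting at zero is $O_p(a_n)$ if its predictable variation is $O_p(a_n^2)$.
- *The Burkholder-Rosenthal inequality* (see Lenglart et al., 1980). For such a martingale $Z$, a stopping time $S$, and $p\ge2$,
$$\mathbf E\sup_{t\le S}|Z_t|^p\le C_p\,\mathbf E\Big[\langle Z\rangle_S^{p/2}+\sum_{t\le S}|Z_t-Z_{t-}|^p\Big].$$

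Let $Y^{(1)}=Y$, let $Y^{(2)}$ be the quadratic variation of $Y$, and for $p\ge3$ let $Y^{(p)}$ be the sum of the $p$-th powers of its jumps. By the definition of $\theta^p$,

$$dY^{(p)}_t=\theta^p(X_t)dt+dM^{(p)}_t,\qquad d\langle M^{(p)}\rangle_t=\theta^{2p}(X_t)dt, \tag{A.1}$$

where $M^{(p)}$ is a local martingale. For $p\ge2$, $t\le1$, and any starting point $u$,

$$F(t):=\mathbf E_u\sup_{t'\le t}|Y_{t'}-Y_0|^p\le C_p\,t\,g(u)^p. \tag{A.2}$$

Indeed, for even $p$, the Burkholder-Rosenthal inequality and the growth bounds give $F(t)\le C\int_0^t(g(u)^p+F(t'))dt'$, and Gronwall's lemma applies after the usual localization. Other $p$ follow by interpolation.

Fix a small $\delta\le r/9$, with $r$ as in Assumption 5, and set

$$U=\{u:|f(u)-f(x)|\le\delta\},\qquad U'=\{u:|f(u)-f(x)|<2\delta\}.$$

A *visit* starts as soon as $X$ is in $U$ and no earlier visit is in progress. It ends when $X$ next jumps or leaves $U'$. There are finitely many visits in bounded time, and they cover all the time spent in $U$.

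In each visit during which $X$ hits $x$, mark the first such time. Call the marked times $R_0<R_1<\cdots$. The $l$-th *cycle* is the path from $R_{l-1}$ to $R_l$. Let $N$ be the number of cycles completed by time $T$.

**Lemma A.1 (Regeneration.)** *The following hold for small $\delta$.*

*(i) The $R_l$ are finite, and the cycles are i.i.d. and independent of $R_0$. After rescaling $s$, we have $\mathbf E\int_{R_0}^{R_1}\varphi(X_t)dt=s[\varphi]$ for all $\varphi\ge0$. If $0\le\varphi\le\mathbf 1_U$, then*

$$\mathbf E\Big(\int_{R_0}^{R_1}\varphi(X_t)dt\Big)^2\le Cs[\varphi]. \tag{A.3}$$

*(ii) We have $N\asymp v$ and $v=O(T)$. The number of visits up to time $T$ is $O_p(v)$.*

*(iii) Let $\varphi$ depend on $n$. If $\varphi\ge0$ is locally bounded uniformly in $n$, then*

$$\int_0^T\varphi(X_t)dt=O_p\big(1+vs[\varphi]\big). \tag{A.4}$$

*If $|\varphi|\le C\mathbf 1_U$, then*

$$\int_0^T\varphi(X_t)dt=Ns[\varphi]+O_p\Big(1+\sqrt{vs[|\varphi|]}\Big). \tag{A.5}$$

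**Proof.** (i) Consider a visit that starts at time $0$ and ends at time $S$. Before $S$, the process $Y-f(x)$ agrees with the continuous process

$$B_t=Y_0-f(x)+\int_0^tm(X)\,dt'+\int_0^t\Lambda(X)\,dW.$$

Itô's formula gives

$$4\delta^2\ge\mathbf EB_{S\wedge t}^2\ge\Big(\inf_{U'}\Lambda^2-4\delta\sup_{U'}|m|\Big)\mathbf E(S\wedge t).$$

Thus $\mathbf ES=O(\delta^2)$. Since $\lambda$ is bounded on $U'$, the visit ends in a jump with probability $O(\delta^2)$.

Suppose $B_0\in[0,\delta]$; the other sign is symmetric. Stop $B$ at the earlier of $S$ and its first zero. The stopped value is nonnegative with mean at most $\delta+O(\delta^2)$, so it equals $2\delta$ with probability at most $\frac12+O(\delta)$. For small $\delta$, therefore, a visit hits $x$ with probability at least $\frac13$, wherever in $U$ it starts.

By recurrence there are infinitely many visits, so every $R_l$ is finite. The strong Markov property at the $R_l$ gives the independence claims. From any time at which $X$ is in $U$, the rest of the current cycle meets at most four visits on average, and so spends expected time at most $C$ in $U$.

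Let $s_0$ be the mean occupation measure of a cycle, so that $0<s_0[\mathbf 1_U]<\infty$. By the strong law over cycles,

$$\int_0^{R_l}\varphi(X)\Big/\int_0^{R_l}\mathbf 1_U(X)\to s_0[\varphi]/s_0[\mathbf 1_U].$$

The ratio ergodic theorem shows that $s$ is a multiple of $s_0$, and we take $s=s_0$. To get (A.3), write the square as $2\int_{R_0}^{R_1}\varphi(X_t)\int_t^{R_1}\varphi(X_{t'})\,dt'dt$ and condition at time $t$.

(ii) The increments of $\overline L(\cdot,x)$ over cycles are i.i.d. Their mean is at most $s(x)$ by Fatou's lemma, and is positive because $\overline L(T,x)\asymp v\to\infty$. By the strong law, $\overline L(T,x)/N$ has a positive finite limit and $N/T$ has a finite limit. This gives the first two claims. The third holds because the number of visits per cycle has finite mean.

(iii) The interval $[0,R_0]$ contributes $O_p(1)$. By (ii), we may work on the event $N+1\le av$ for a large constant $a$. Then (A.4) is Markov's inequality applied to the first $av$ cycles. For (A.5), apply Kolmogorov's maximal inequality and (A.3) to the centered cycle integrals. The unfinished cycle contributes at most the largest of the first $av$ cycle integrals of $|\varphi|$, whose second moment is at most $Cav\,s[|\varphi|]$. ■

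Put

$$\kappa_U=\kappa\mathbf 1_U,\qquad \rho=s[\kappa g^{2j}\mathbf 1_{U^c}],\qquad \mathcal E=1+n\epsilon+v\rho .$$

**Lemma A.2 (Measurement and discretization errors.)**

$$D=\int_0^T\kappa_U(X_t)dt+O_p(\mathcal E),\qquad Q=\int_0^T\kappa_U(X_{t-})\,dY^{(j)}_t+O_p(\mathcal E).$$

**Proof.** The term $i=n$ of $D$ and the integrals over $[0,\Delta]$ are $o_p(1)$, so we discard them. For $1\le i<n$, define

$$d_i=\sup_{i\Delta\le t\le(i+1)\Delta}\frac{|Y_t-Y_i|}{g(X_i)},\qquad w_i=w_{r/3}(X_i),\qquad b_i=w_i\,g(X_i)^{j+1}.$$

On the $i$-th interval, $|g(X_t)/g(X_i)-1|\le d_i$. Let $\mathbf E_i$ denote expectation given the past at time $i\Delta$. By (A.2), $\mathbf E_id_i^p\le C\Delta$ for $p\ge2$, and hence $\mathbf E_id_i\le C\sqrt\Delta$. By the definition of the envelope, for small $h$,

$$\kappa(u)\le w_i\quad\text{and}\quad|\kappa(u)-\kappa(X_i)|\le\frac{w_i}h|f(u)-Y_i|\qquad\text{if }|f(u)-Y_i|\le\tfrac r3g(X_i). \tag{A.6}$$

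*The weights.* We first show that

$$\Delta\sum_i(b_i+b_i^2)=O_p(v). \tag{A.7}$$

Let $a_i=\Delta(b_i+b_i^2)$. If $d_i\le r/3$, then $g(X_i)\le\frac32g(X_t)$ and $w_i\le w_r(X_t)$ throughout the $i$-th interval. Hence $\sum_i a_i\mathbf 1\{d_i\le r/3\}=O_p(v)$, by (A.4) and Assumption 5(i).

To restore the other indices, stop the sum $\sum_i a_i$ when it reaches $av$, truncating its last term. The resulting terms are known at time $i\Delta$, so those with $d_i>r/3$ have expected total at most $C\Delta av$. Therefore

$$\mathbf P\Big(\sum_i a_i\ge av\Big)\le\mathbf P\Big(\sum_i a_i\mathbf 1\{d_i\le r/3\}\ge \frac{av}2\Big)+2C\Delta,$$

which proves (A.7).

*Measurement error.* Let $e_i=|f(\widetilde X_i)-Y_i|/g(X_i)$. Since $f$ is monotone, $f(\overline X_i)$ lies between the infimum and the supremum of $Y$ on $[i\Delta,i\Delta+\phi]$. Assumption 2 and (A.2) thus give

$$\sum_{i\le n}e_i^2=O_p(n\epsilon^2).$$

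By (2) and $v=O(T)$, we have $n\epsilon^2=o(h^2v^2/n)=o(v\Delta)=o(1)$. We may therefore assume that every $e_i$ is at most $r/3$.

Now replace the estimates by the true values. The $i$-th increment changes by at most $g(X_i)(1+d_i)(e_i+e_{i+1})$. By (A.6), the $i$-th terms of $Q$ and $D$ each change by at most

$$C(e_i+e_{i+1})\,b_i\,(1+d_i^j/h).$$

Since $\mathbf E_i(1+d_i^j/h)^2\le C(1+\Delta/h^2)\le C$, Lenglart's inequality and (A.7) give

$$\sum_ib_i^2(1+d_i^j/h)^2=O_p(v/\Delta)=O_p(n).$$

By Cauchy-Schwarz, the total change is $O_p(n\epsilon)$.

*Discretization error.* Itô's formula for a power reads

$$(Y_{i+1}-Y_i)^j=\sum_{p=1}^j\binom jp\int_{i\Delta}^{(i+1)\Delta}(Y_{t-}-Y_i)^{j-p}\,dY^{(p)}_t .$$

The remaining errors in $D$ and $Q$ are therefore $\int_\Delta^TH^j_t\,dt$ and $\sum_{p\le j}\int_\Delta^TH^p_t\,dY^{(p)}_t$, where, for $i\Delta<t\le(i+1)\Delta$,

$$H^j_t=\kappa(X_i)-\kappa_U(X_{t-}),\qquad H^p_t=\binom jp\kappa(X_i)(Y_{t-}-Y_i)^{j-p}\quad(p<j).$$

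Let $G_t=\sum_p|H^p_t|\,g(X_{t-})^p$. By (A.1) and the growth bounds, the drift parts of these errors are at most $C\int G_t\,dt$, and the martingale parts have predictable variation at most $C\int G_t^2\,dt$. It thus suffices to show that

$$\int_\Delta^T(G_t+G_t^2)\,dt=O_p(1+v\rho).$$

We claim that

$$G_t\le C\Big[\frac{b_i(d_i+d_i^{j+1})}h+(\kappa g^j\mathbf 1_{U^c})(X_{t-})+\mathbf 1\{X_i\notin U',\,X_{t-}\in U\}\Big]. \tag{A.8}$$

For the terms with $p<j$, use $\kappa(X_i)\le w_i$. For $p=j$, use (A.6) when $|Y_{t-}-Y_i|\le\frac r3g(X_i)$. Otherwise $d_i>r/3$, so $\kappa(X_i)\le Cw_id_i$. In this case also $|Y_{t-}-Y_i|>3\delta$, so $X_{t-}\in U$ forces $X_i\notin U'$. This proves (A.8).

By Lenglart's inequality and (A.7), the first term of (A.8) and its square integrate to $O_p(v\sqrt\Delta/h+v\Delta/h^2)=o_p(1)$. By (A.4), the second term and its square integrate to $O_p(1+v\rho)$. The third term contributes only on sampling intervals in which a visit starts. By Lemma A.1(ii), it integrates to $O_p(v\Delta)=o_p(1)$. ■

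Under null recurrence, $N/v$ need not converge to a constant, and $N$ depends on the cycles being summed. The last lemma deals with this.

**Lemma A.3 (A random number of cycles.)** *For each $n$, let $(\zeta_l,\tau_l)_{l\ge1}$ be i.i.d. pairs with $0<\tau_l<\infty$, and let $t$ be a random variable independent of them. Let*

$$N=\#\{l\ge1:\tau_1+\dots+\tau_l\le t\}.$$

*Suppose that $N\asymp v\to\infty$, $\mathbf E\zeta_1=0$, $\mathbf E\zeta_1^2\to\Sigma$, and $\mathbf E\zeta_1^4=o(v)$. Then $N^{-1/2}\sum_{l\le N}\zeta_l\Rightarrow\mathbf N(0,\Sigma)$.*

**Proof.** Choose $\pi=\pi_n$ so that $v\pi\to\infty$ slowly enough that $(v\pi)^3(1+\mathbf E\zeta_1^4)/v\to0$. Then

$$\pi\to0,\qquad \pi\,\mathbf E\zeta_1^4\to0,\qquad \pi^{3/4}(\mathbf E\zeta_1^4)^{1/4}=o(v^{-1/2}). \tag{A.9}$$

Choose $c>0$ with $\mathbf P(\tau_1>c)\le\pi\le\mathbf P(\tau_1\ge c)$, and call the index $l$ *long* if $\tau_l>c$. Let $\mathcal G$ be the $\sigma$-field generated by $t$ and all the excesses $(\tau_l-c)^+$.

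*The count is nearly $\mathcal G$-measurable.* Put $\mu=\mathbf E(\tau_1\wedge c)\ge c\pi$ and $\tau_l'=\mu+(\tau_l-c)^+$. Let $N'$ be the count formed from the $\tau_l'$. It is $\mathcal G$-measurable.

The differences $\tau_l-\tau_l'=\tau_l\wedge c-\mu$ are i.i.d. and centered, with variance at most $c\mu\le\mu^2/\pi$. Since $N=O_p(v)$, Kolmogorov's inequality gives

$$d:=\max_{q\le N+1}\Big|\sum_{l\le q}(\tau_l-\tau_l')\Big|=O_p\big(\mu\sqrt{v/\pi}\big)=o_p(\mu v).$$

Every $\tau_l'$ is at least $\mu$, so

$$|N-N'|\le1+d/\mu=o_p(v).$$

*The summands are nearly independent of $\mathcal G$.* For each long $l$, let $\zeta_l'$ be an independent draw from the law of $\zeta_1$ given $\tau_1\le c$. For the other $l$, let $\zeta_l'=\zeta_l$. Whatever the value of $(\tau_l-c)^+$, the variable $\zeta'_l$ has this same conditional law. Hence the $\zeta_l'$ are i.i.d. and independent of $\mathcal G$.

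By Hölder's inequality and (A.9),

$$\mathbf E|\zeta_1-\zeta_1'|\le C\pi^{3/4}(\mathbf E\zeta_1^4)^{1/4}=o(v^{-1/2}),\qquad \mathbf E(\zeta_1')^2\to\Sigma,\qquad \mathbf E(\zeta_1')^4=o(v).$$

In particular, $\mathbf E\zeta_1'=o(v^{-1/2})$. With $S_q=\sum_{l\le q}(\zeta_l'-\mathbf E\zeta_l')$, it follows that

$$\sum_{l\le N}\zeta_l=S_N+o_p(\sqrt v).$$

Now condition on $\mathcal G$. This fixes $N'\asymp v$ and leaves the law of $(S_q)$ unchanged, so Lyapunov's theorem gives $S_{N'}/\sqrt{N'}\Rightarrow\mathbf N(0,\Sigma)$. Take $\gamma=\gamma_n\to0$ with $\mathbf P(|N-N'|>\gamma v)\to0$. Kolmogorov's inequality, again given $\mathcal G$, yields

$$\max_{|q-N'|\le\gamma v}|S_q-S_{N'}|=O_p(\sqrt{\gamma v}).$$

Thus $S_N-S_{N'}=o_p(\sqrt v)$. Since $N/N'\xrightarrow{p}1$, the result follows. ■

**Proof of Theorem 1.** Put

$$\psi=\kappa_U\cdot\big(\theta^j-\theta^j(x)\big),\qquad Z_t=\int_0^t\kappa_U(X_{t'-})\,dM^{(j)}_{t'} .$$

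The substitution $u=x+hz$ and dominated convergence give

$$s[\kappa_U]=hs(x)+o(h),\qquad s[\kappa_U^2\theta^{2j}]=hs(x)\mathbf K_2\theta^{2j}(x)+o(h),$$

$$s[|\psi|]=O(h^2),\qquad s[\psi]=hs(x)\Gamma+o(h^3).$$

For the last relation, expand $(\theta^j(u)-\theta^j(x))s(u)$ to second order at $x$. The quadratic coefficient is $(\theta^j)'s'+\frac12(\theta^j)''s$. By the symmetry of $\mathbf K$, the linear term contributes at most $Ch^2\int_{|z|>c/h}|z|\mathbf K(z)dz$, which is $o(h^3)$ because $\mathbf K_1<\infty$.

Under (2), $\mathcal E=o(hv)$. Lemma A.2, (A.1), and (A.5) therefore give

$$D=Nhs(x)\,(1+o_p(1)), \tag{A.10}$$

$$Q-\big(\theta^j(x)+\Gamma\big)D=Z_T+O_p\big(\mathcal E+h\sqrt v\big)+o_p(h^3v). \tag{A.11}$$

(a) By (A.4), $\langle Z\rangle_T=O_p(hv)$, so $Z_T=O_p(\sqrt{hv})$. The right side of (A.11) is thus $o_p(hv)$. Since $D\asymp hv$ and $\Gamma\to0$, consistency follows.

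(b) Under (3), $h^3v=O(\sqrt{hv})$ and $\mathcal E=o(\sqrt{hv})$. Dividing (A.11) by $\sqrt D$, we obtain

$$\sqrt{h\widehat L(T,x)}\,\Big\{\widehat\theta^j(x)-\theta^j(x)-\Gamma\Big\}=\frac{Z_T}{\sqrt{Nhs(x)}}+o_p(1). \tag{A.12}$$

Let $\zeta_l=(Z_{R_l}-Z_{R_{l-1}})/\sqrt{hs(x)}$ and $\tau_l=R_l-R_{l-1}$. These pairs are functions of the cycles, so they are i.i.d. and independent of $R_0$. By optional stopping,

$$\mathbf E\zeta_1=0,\qquad \mathbf E\zeta_1^2=\frac{s[\kappa_U^2\theta^{2j}]}{hs(x)}\to\mathbf K_2\theta^{2j}(x).$$

By the Burkholder-Rosenthal inequality and (A.3),

$$\mathbf E\sup_{R_0\le t\le R_1}|Z_t-Z_{R_0}|^4\le C\big(s[\kappa_U^2\theta^{2j}]+s[\kappa_U^4\theta^{4j}]\big)\le Ch .$$

Hence $\mathbf E\zeta_1^4=O(1/h)=o(v)$. The same bound, summed over the first $av$ cycles, shows that the unfinished cycle contributes $O_p((hv)^{1/4})$ to $Z_T$. The interval $[0,R_0]$ contributes $O_p(1)$, because $\langle Z\rangle_{R_0}\le CR_0$.

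The right side of (A.12) is therefore $N^{-1/2}\sum_{l\le N}\zeta_l+o_p(1)$. Lemma A.3, with $t=T-R_0$, completes the proof. ■
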